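\documentclass[10pt,journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathsf{E}}
\renewcommand{\Pr}{\mathsf{Pr}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bl}{\boldsymbol{\lambda}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{The Number of Contention Mini-Slots Needed for Throughput Optimal
Access in Relay Networks with ON-OFF Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A source and $N$ relays share one wireless medium and reach a common
destination over ON-OFF channels that are redrawn independently in every
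slot. All nodes can sense one another, but each sees only its own channel.
The RQ-CSMA algorithm of Abad, Ercetin and Ekici for this network spends
more than $N+1$ contention mini-slots per slot, and its throughput
optimality was argued under a time-scale separation assumption. We give a
distributed algorithm that is throughput optimal with
$\lceil\log_2(N+2)\rceil$ busy/idle mini-slots. It works for every joint
channel law, does not rely on that assumption, and needs no prior knowledge
of statistics. For $N\ge2$, no algorithm with fewer such mini-slots is
throughput optimal for all channel laws. We also determine what $K$
mini-slots can guarantee. If the channels are independent across nodes, the
largest fraction of the achievable rate region that can be guaranteed for
all $N$ is exactly $a_{2^K}$, where $a_0=0$ and $a_{m+1}=e^{a_m-1}$. If they
may be correlated and $2^K\le N+1$, the worst-case fraction lies between
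$2^K/(N+2)$ and $2^K/(N+1)$. The impossibility results cover all adaptive
algorithms, including those that know the past of the entire network.
\end{abstract}

\section{Introduction}

\subsection{Motivation}

A node with a poor link to its destination can be helped by neighbors that
forward its packets. When the links fade, the best use of a slot depends on
which of them are ON in that slot. A central scheduler that sees all links
and queues can stabilize the network whenever this is possible \cite{tas},
and is called \emph{throughput optimal}. Without such a scheduler, the nodes
must find the right transmitter by contention. They must do so in every
slot, because the channel information expires when the slot ends.

Abad, Ercetin and Ekici \cite{aee} proposed Relay Q-CSMA (RQ-CSMA) for a
source and $N$ relays with ON-OFF channels. Their main theorem states that it
is throughput optimal. The algorithm uses $N+1$ mini-slots to reveal all
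channel states and $W$ more for contention, and it stores one schedule for
each of the $2^{N+1}$ channel vectors. The analysis assumes that the
associated Markov chains are always in steady state (time-scale separation).
Scheduling with partial channel information is left open there.

Mini-slots are paid for in every slot, whatever the load. We therefore ask
how many are needed for throughput optimality, and how much throughput
remains when there are fewer.

\subsection{Related Work}

Maximum Weight Scheduling (MWS) is the centralized benchmark
\cite{tas,neely}. For static channels, CSMA algorithms match its throughput
\cite{jw,qcsma}, and time-scale separation was justified for slowly growing
weights in \cite{shahshin,gs}.

For fading channels, the closest results are those of Li and Eryilmaz
\cite{le}, Yun, Shin and Yi \cite{ysy}, and Karaca and Landfeldt \cite{kl}.
They obtain throughput optimality for single-hop traffic with continuous
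back-off times of unbounded resolution. The loss from a limited back-off
rate is studied in \cite{ysy}, and a slotted variant in \cite{kl} contends
for a random number of mini-slots. We know of no earlier work that determines
the number of mini-slots required for throughput optimality under fading.

A second line of work selects one node in a single slot. It includes
splitting algorithms \cite{qb}, optimized back-off distributions \cite{tjb}
and tournaments \cite{galtier}. Shah, Mehta and Yim \cite{smy} found the best
monotone timer for identically distributed metrics of known law. Our
constants $a_m$ and the level widths in (\ref{cuts}) are those of their
large-population limit. What we add is that these constants govern the whole
rate region for unequal queues and unknown, unequal channel statistics, and
that no adaptive protocol improves on them.

We use several known tools. Binary countdown goes back to \cite{mok}.
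Embedding unequal distributions in a Poisson process is a device from prophet
inequalities \cite{harb}. Frames that lengthen with the backlog appear in
\cite{cm}, and access based on common queue information in \cite{ot}.
Counting feedback sequences is the fooling set method of communication
complexity \cite{kn}.

\subsection{Main results and organization}

We propose Relay Countdown CSMA (RC-CSMA). Channels and bounded arrivals are
i.i.d.\ over slots, all nodes sense one another, and each slot has $K$
busy/idle mini-slots. Theorems \ref{main} and \ref{converse} give the
following.
\begin{itemize}
\item RC-CSMA is throughput optimal for every joint channel law if
$2^K\ge N+2$. For $N\ge2$ this condition is necessary, already for
independent channels with ON probability $1/2$.
\item With independent channels, RC-CSMA attains the fraction
$a_{2^K}\ge1-2/(2^K+2)$ of the achievable rate region for every $N$. No
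larger constant holds for all $N$.
\item With correlated channels and $2^K\le N+1$, RC-CSMA attains the fraction
$2^K/(N+2)$. No algorithm guarantees more than $2^K/(N+1)$ for all laws.
\item With independent channels, guaranteeing the fraction $1-\delta$ takes
$\min\{\log_2N,\log_2(1/\delta)\}+O(1)$ mini-slots. This remains true if
collisions can be detected.
\end{itemize}
The proofs use no time-scale separation and give a mean backlog polynomial in
$N$ and in the inverse distance to the boundary of the guaranteed region.
Unlike RQ-CSMA, our algorithm broadcasts queue lengths from time to time. It
does so by carrier sensing alone, in data slots, and the analysis charges it
for these slots.

Section \ref{sec:model} gives the model and Section \ref{sec:alg} the
algorithm. Section \ref{sec:opt} shows that RQ-CSMA can lose throughput even
under time-scale separation, and then proves the guarantees of RC-CSMA.
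Section \ref{sec:region} bounds the rate region of every algorithm with $K$
mini-slots. Section \ref{sec:num} lists numerical values.

\section{System Model}
\label{sec:model}

Bold symbols are vectors, $\be_i$ is a unit vector, $\one$ is the all-ones
vector, and vector inequalities hold componentwise. We write $n=N+1$ and
$M=2^K$, where $N\ge1$ and $K\ge0$.

\subsection{Network Model}

We use the network of \cite{aee}. Node $0$ is the source and nodes
$1,\ldots,N$ are relays. The channel from node $i$ to the destination in slot
$t$ has state $s_i(t)\in\{0,1\}$, where $1$ means ON, and
$\rho_i=\Pr(s_i(t)=1)$. The vectors $\bs(t)$ are i.i.d.\ over slots. We call
the channels \emph{independent} if the components of $\bs(t)$ are
independent, as assumed in \cite{aee}. Links from the source to the relays
are always ON.

At the end of each slot, node $i$ receives at most $A_{\max}$ new packets,
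with mean $\lambda_i$. The arrival vectors are i.i.d.\ over slots and
independent of the channels. Let $Q_i(t)$ be the number of packets held by
node $i$, with $\bQ(0)=\mathbf 0$. For a relay this counts both its own and
forwarded packets, which leave over the same link. The network is
\emph{stable} if
\begin{align*}
\overline Q:=\limsup_{H\to\infty}\frac1H\sum_{t<H}\E\|\bQ(t)\|_1<\infty .
\end{align*}

\subsection{The Relaying and Signalling Scheme}

A packet moves only if exactly one node transmits in the data part of a slot.
We describe the resulting \emph{action} by the vector $\bd$ that it subtracts
from the queues. A delivery by node $i$ is $\be_i$ and requires $s_i=1$. A
hand-over from the source to relay $j$ is $\be_0-\be_j$. Let
$\mathcal M(\bs)$ consist of $\mathbf 0$ and the actions possible in state
$\bs$. A transmitter with an empty queue sends a dummy packet, which is
dropped.

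The \emph{achievable rate region} $\Lambda$ is the set of $\bl\ge\mathbf0$
with $\bl\le\E[\bd]$ for some randomized choice of $\bd\in\mathcal M(\bs)$.
This is the usual region of centralized scheduling \cite{tas,neely}, and it
is convex. An algorithm \emph{attains the fraction} $\gamma$ if the network
is stable whenever $\bl+\epsilon\one\in\gamma\Lambda$ for some $\epsilon>0$.
It is \emph{throughput optimal} if it attains the fraction $1$. As in
\cite{aee}, rates are counted in packets per slot.

At the start of a slot, node $i$ learns $s_i(t)$, for instance from a probe
sent by the destination. Then come $K$ mini-slots. In each, every node either
signals or is silent, and all nodes learn whether the mini-slot was
\emph{busy} (someone signalled) or \emph{idle}. The sequence of these
outcomes is the \emph{transcript}. The data part can be sensed in the same
way.

A \emph{$K$-algorithm} is any rule in which the behavior of node $i$ in slot
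$t$ depends on $\bs(t)$ only through $s_i(t)$ and the transcript so far. It
may use all statistics, the past of the whole network, and shared or private
randomness. Our impossibility results apply to this entire class. RC-CSMA
uses only what each node observes, its index, the values of $N$ and $K$, and
private randomness.

\section{Distributed Algorithm}
\label{sec:alg}

\subsection{Background and Preliminaries}

For weights $\bw\ge\mathbf0$, the \emph{gain} of an action is $\bw\cdot\bd$.
The largest gain available to each node is its \emph{value},
\begin{align}
X_0&=w_0s_0+\Big(w_0-\min_{j\ge1}w_j\Big)^+(1-s_0),\nonumber\\
X_j&=w_js_j,\qquad j=1,\ldots,N.\label{values}
\end{align}
MWS takes $\bw=\bQ(t)$ and schedules a node of largest value. Put
$h(\bw)=\E[\max_iX_i]$. By the definition of $\Lambda$,
\begin{align}
\bw\cdot\bl\le h(\bw)\le\|\bw\|_\infty\qquad\text{for all }\bl\in\Lambda.
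\label{support}
\end{align}
In particular, $\|\bl\|_1\le1$ on $\Lambda$.

Define $a_0=0$ and $a_{m+1}=e^{a_m-1}$. This sequence is increasing and stays
below $1$. The inequality $1/(1-e^{-x})\ge1/x+1/2$ for $x>0$, applied to
$x=1-a_m$, gives by induction
\begin{align}
a_M\ge1-\frac{2}{M+2}.\label{am}
\end{align}

\subsection{Relay Countdown CSMA (RC-CSMA)}

RC-CSMA works in frames, as described in Algorithm \ref{alg}. A frame starts
with a report phase that makes the queue lengths common knowledge. One bit is
sent per slot, by transmitting or not in the data part. Node $i$ sends
$w_i+1$ in the self-delimiting gamma code of Elias \cite{elias}, which takes
$2\lfloor\log_2(w_i+1)\rfloor+1$ bits. The reported values are the weights
for the rest of the frame.

The algorithm has two versions, which differ in the rule that assigns
contention levels. The \emph{quantile rule} also needs channel estimates. Let
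$\bar\rho_i(t)$ be the fraction of slots before $t$ in which node $i$ was ON,
with $\bar\rho_i(0)=0$. The estimate $\hat\rho_i$ is the largest multiple of
$2^{-b}$ in $[0,1)$ that does not exceed $\bar\rho_i(t)$.

\begin{algorithm}
\caption{RC-CSMA, one frame starting in slot $t$}\label{alg}
\begin{algorithmic}[1]
\State The nodes report $w_i=Q_i(t)$ in turn. Set $S=\|\bw\|_1$.
\State Under the quantile rule, they also report $\hat\rho_i$ in turn, using
$b=\lceil\log_2(n(S+1))\rceil$ bits each.
\State Let $R$ be the number of slots used so far. Let $T$ be the least
positive multiple of $N+2$ with $T^2\ge RS$.
\For{each of the next $T$ slots (the service slots)}
\State Node $i$ computes $X_i$ from (\ref{values}), and either takes a level
in $\{1,\ldots,M\}$ or abstains.
\State The nodes with a level run the countdown.
\State Each survivor with $X_i>0$ attempts an action of gain $X_i$.
\EndFor
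\end{algorithmic}
\end{algorithm}

The frame length $F=R+T$ is a function of $\bw$. Since $n\ge2$ and $R\ge n$,
\begin{align}
R\le5n\log_2(n(S+1)),\qquad F\le3R+\sqrt{RS}.\label{frame}
\end{align}

\subsection{Contention Resolution Scheme}

A node of level $m$ writes $M-m$ with $K$ binary digits, most significant
first. In mini-slot $k$ it signals if its $k$th digit is $1$. If that digit
is $0$ and the mini-slot is busy, it withdraws. The survivors of this
\emph{countdown} are exactly the contenders with the smallest level.

\subsubsection*{Ranking rule}
There are $N+2$ \emph{candidates}: each relay in the ON state, the source in
the ON state, and the source in the OFF state. Number them $0,\ldots,N+1$.
Each has a value, given by (\ref{values}) and known to all nodes. A candidate
is \emph{present} if its node is in the named state.

If $M\ge N+2$, all candidates are admitted. Otherwise, the $r$th service slot
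admits candidates $r,\ldots,r+M-1$ modulo $N+2$. Admitted candidates get the
levels $1,2,\ldots$ in order of decreasing value, with ties broken by number.
A node contends if it has a present, admitted candidate, and it uses that
candidate's level.

\subsubsection*{Example 1}
Let $N=K=2$ and $\bw=(9,7,6)$. The ON source, relay $1$, relay $2$ and the
OFF source have values $9,7,6,3$ and codewords $11,10,01,00$. If
$\bs=(0,0,1)$, the first mini-slot is idle and the second is busy. The source
withdraws and relay $2$ delivers a packet.

\subsubsection*{Quantile rule}
Let $\hat\Pr$ be the law of independent channels with ON probabilities
$\hat\rho_i$. List the pairs $(i,x)$ with $\hat\Pr(X_i=x)>0$ in order of
decreasing $x$, breaking ties by $i$. Give each pair the length
\begin{align*}
-\ln\big(1-\hat\Pr(X_i=x\mid X_i\le x)\big)\in(0,\infty].
\end{align*}
The smallest value of each node has infinite length. End the list at the
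first pair of infinite length. Place half-open intervals of these lengths one
after another, starting at $0$, so that they partition $[0,\infty)$.

If $(i,X_i)$ is in the list, node $i$ privately draws $U_i$ from that pair's
interval, with density proportional to $e^{-u}$. Otherwise it sets
$U_i=\infty$. Define cut points by
\begin{align}
c_0=0,\qquad c_m=c_{m-1}+1-a_{M-m},\quad 1\le m\le M.\label{cuts}
\end{align}
Node $i$ takes level $m$ if $c_{m-1}\le U_i<c_m$, and abstains if
$U_i\ge c_M$.

\section{Throughput Optimality of RC-CSMA}
\label{sec:opt}

We first explain why justifying time-scale separation would not be enough to
establish the theorem of \cite{aee}. We then bound the gain of RC-CSMA in a
slot and use that bound to prove stability.

\subsection{Drawback of RQ-CSMA}

Under time-scale separation, RQ-CSMA schedules a feasible node with
probability proportional to $e^{f(z)}$ and idles with probability
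proportional to $1$. Here $z$ is the backlog of the node. For an OFF source,
$z$ is instead the positive part of its backlog minus that of the forwarding
queue. An ON source always transmits directly. The function
$f(z)=\ln(1+\beta z)$ meets the conditions of \cite{aee}, and
$f(z)=\ln(\beta z)$ is used in its simulations.

\begin{proposition}\label{drawback}
Let $N=1$, with independent channels, $\rho_0=0.4$, $\rho_1=0.7$ and
$\lambda_1=0$. For either function $f$ and any $\beta>0$, the rule just
described is unstable when $\lambda_0>23/35\approx0.657$, although
$(0.7,0)\in\Lambda$.
\end{proposition}

\begin{proof}
The source is ON with probability $0.4$. The states $(1,1)$, $(0,1)$ and
$(0,0)$ have probabilities $0.28$, $0.42$ and $0.18$. To obtain the rate
$0.7$, let the source deliver whenever it is ON. Let it hand over in state
$(0,0)$ and in $2/7$ of the slots in state $(0,1)$. The relay then receives
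packets at rate $0.3$ and can deliver them in the other slots of state
$(0,1)$.

Now let $x$ and $y$ be the backlogs of the source and relay, and put
$\theta=e^f$. In states $(1,1)$ and $(0,1)$, the relay is scheduled with
respective probabilities
\begin{align*}
p=\frac{\theta(y)}{1+\theta(x)+\theta(y)},\quad
p'=\frac{\theta(y)}{1+\theta((x-y)^+)+\theta(y)}.
\end{align*}
Since $\theta(x)\le\theta((x-y)^+)+\theta(y)$, we have $p\ge p'/2$. Let $u$
be the average of $\E[p'1_{\{y>0\}}]$ over the first $H$ slots. Per slot and
in expectation, the relay delivers at least $(0.42+0.14)u$ packets and
receives at most $0.18+0.42(1-u)$. Hence $0.98u\le0.6$. The total delivery
rate is at most $0.4+0.42u\le23/35$ for every $H$, so the mean backlog grows
linearly if $\lambda_0$ is larger.
\end{proof}

The stability criterion \cite{esp} invoked in \cite{aee} concerns single-hop
queues, and the proposition shows that it does not extend to these relay
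weights.

\subsection{The gain in a service slot}

\begin{lemma}\label{rank}
Under the ranking rule and any joint channel law, the expected gain averaged
over the service slots of a frame is at least $\min\{1,M/(N+2)\}\,h(\bw)$.
\end{lemma}

\begin{proof}
Gains are nonnegative. If the best present candidate is admitted, its node is
the only survivor and the gain is $\max_iX_i$. The channel law is the same in
all service slots, and each candidate is admitted in a fraction
$\min\{1,M/(N+2)\}$ of them.
\end{proof}

\begin{lemma}\label{quant}
If the channels have the law $\hat\Pr$, the expected gain of the quantile
rule in each service slot is at least $a_Mh(\bw)$.
\end{lemma}

\begin{proof}
Let $\varphi(u)$ be the value $x$ of the pair whose interval contains $u$.
This function is nonnegative and nonincreasing. Let $H_i(u)$ be the length of
the part of $[0,u)$ covered by intervals of node $i$, so that
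$\sum_iH_i(u)=u$.

Suppose that $(i,x)$ has an interval with left end $v$. Multiplying the
conditional probabilities for the larger values of $X_i$ gives
$\Pr(X_i\le x)=e^{-H_i(v)}$. The density of $U_i$ at a point $u$ of this
interval is therefore $e^{-H_i(v)}e^{-(u-v)}=e^{-H_i(u)}$. Consequently
$\Pr(U_i\ge u)=e^{-H_i(u)}$ for all $u$. By independence, $\min_iU_i$ is
exponential with mean $1$. The order of the list gives
$\max_iX_i=\varphi(\min_iU_i)$, and so
\begin{align}
h(\bw)=\int_0^\infty\varphi(u)e^{-u}\,du.\label{hint}
\end{align}

Let $u\in[c_{m-1},c_m)$ lie in an interval of node $i$. If $U_i=u$ and
$U_j\ge c_m$ for all $j\ne i$, then $i$ is the only survivor and the gain is
$\varphi(u)$. The density of this event is
\begin{align*}
e^{-H_i(u)}\prod_{j\ne i}e^{-H_j(c_m)}\ge e^{-c_m}.
\end{align*}
Thus the expected gain is at least $\int\varphi\psi$, where $\psi=e^{-c_m}$
on $[c_{m-1},c_m)$ and $\psi=0$ on $[c_M,\infty)$.

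By (\ref{cuts}), $e^{-c_m}=a_{M-m+1}e^{-c_{m-1}}$. Downward induction on $m$
now shows that, for $v\in[c_{m-1},c_m]$,
\begin{align*}
\int_v^\infty\psi&=e^{-c_m}(c_m-v+a_{M-m})\\
&=a_{M-m+1}e^{-c_{m-1}}\big(1-(v-c_{m-1})\big)\le a_Me^{-v}.
\end{align*}
Equality holds at $v=0$. Hence $\int_0^v\psi\ge a_M(1-e^{-v})$ for every
$v\in[0,\infty]$. Since $\varphi$ is a nonnegative combination of indicators
of intervals $[0,v)$, comparison with (\ref{hint}) completes the proof.
\end{proof}

\subsection{Proving the Throughput Optimality of RC-CSMA}

\begin{theorem}\label{main}
Consider RC-CSMA with $K$ mini-slots in the model of Section
\ref{sec:model}.
\begin{enumerate}
\item[(a)] For every joint channel law, the ranking rule attains the fraction
$\gamma=\min\{1,2^K/(N+2)\}$. In particular, it is throughput optimal with
$K=\lceil\log_2(N+2)\rceil$.
\item[(b)] For independent channels, the quantile rule attains the fraction
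$\gamma=a_{2^K}$.
\end{enumerate}
In both cases, if $\bl+\epsilon\one\in\gamma\Lambda$ with $\epsilon>0$, then
\begin{align*}
\overline Q\le C\Big(\frac{A_{\max}}{\epsilon}
+\frac{n}{\epsilon^2}\log_2\frac n\epsilon\Big)
\end{align*}
for an absolute constant $C$.
\end{theorem}

\begin{proof}
By (\ref{support}), $\epsilon\le1$ and $\|\bl\|_1\le1$. Condition on the
history at the start of a frame in slot $t$. This fixes $\bw$, $S$, $R$, $T$
and the estimates. Put $\eta=0$ in case (a), and
$\eta=\sum_i|\bar\rho_i(t)-\rho_i|$ in case (b).

The expected gain $\bar g$, averaged over the service slots, satisfies
\begin{align}
\bar g\ge\gamma h(\bw)-2\eta S-2.\label{gain}
\end{align}
In case (a) this follows from Lemma \ref{rank}. In case (b), the total
variation distance between the true channel law and $\hat\Pr$ is at most
$\eta+n2^{-b}\le\eta+1/(S+1)$. Both the gain and $\max_iX_i$ lie in $[0,S]$.
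Changing the law therefore changes each of their expectations by at most
$\eta S+1$, and Lemma \ref{quant} gives (\ref{gain}).

Within the frame, let $D_i$ count the actions executed by node $i$, and let
$I_i$ count the hand-overs to it. Both counts include dummy packets. Let
$G_i$ count its new arrivals. Then $Q_i(t+F)\le(w_i-D_i)^++I_i+G_i$, which
implies
\begin{align*}
Q_i(t+F)^2-w_i^2\le{}&D_i^2+2I_i^2+2G_i^2\\
&+2w_i(G_i+I_i-D_i).
\end{align*}
We have $\sum_iD_i\le F$, $\sum_iI_i\le F$ and
$\E[G_i^2]\le F^2\lambda_i^2+FA_{\max}\lambda_i$. Moreover,
$\sum_iw_i(D_i-I_i)$ is the total gain in the frame. The conditional drift
$\Delta$ of $\frac12\|\bQ\|_2^2$ over the frame thus satisfies
\begin{align}
\Delta\le\tfrac52F^2+A_{\max}F+F\,\bw\cdot\bl-T\bar g.\label{drift}
\end{align}
By (\ref{support}), $\bw\cdot\bl\le\gamma h(\bw)-\epsilon S$. The report
phase costs $(F-T)\gamma h(\bw)\le RS\le F^2$. Together with (\ref{gain}),
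this yields
\begin{align*}
\Delta\le F\big(\tfrac72F+A_{\max}+2+2\eta S-\epsilon S\big).
\end{align*}

Let $J$ be the conditional expectation of the sum of $\|\bQ\|_1$ over the
slots of the frame. Only arrivals increase the total backlog, so
$J\le F(S+F)$. If $\eta\le\epsilon/8$, then
\begin{align*}
\Delta+\tfrac\epsilon4J
&\le F\big(4F+A_{\max}+2-\tfrac\epsilon2S\big)\\
&\le F\big(28R/\epsilon+A_{\max}+2-\tfrac\epsilon4S\big).
\end{align*}
The second line uses (\ref{frame}) and
$4\sqrt{RS}\le16R/\epsilon+\epsilon S/4$. Now apply (\ref{frame}) again, with
the bound $\log_2(S+1)\le\log_2y+(S+1)/(y\ln2)$ for $y=840n/\epsilon^2$. The
last bracket is then at most
\begin{align*}
B=A_{\max}+3+\frac{140n}{\epsilon}\log_2\frac{840n^2}{\epsilon^2}.
\end{align*}
Since $\eta\le n$ always, every frame satisfies
\begin{align}
\Delta+\tfrac\epsilon4J\le BF+2nSF\,1_{\{\eta>\epsilon/8\}}.\label{final}
\end{align}

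A frame starting in slot $t$ has $S\le nA_{\max}t$. By (\ref{frame}), its
length is bounded by a deterministic function that is $o(t)$. Hoeffding's
inequality gives
$\Pr(\eta>\epsilon/8)\le2n\exp(-t\epsilon^2/(32n^2))$ at each fixed time $t$.
The last terms in (\ref{final}) therefore have a finite expected sum over all
frames.

Sum (\ref{final}) over the frames that start before slot $H$ and take
expectations. There are at most $H$ such frames, and whether a frame is
included is known at its start. The drifts telescope to a nonnegative
quantity, and the frame lengths add up to at most $H+o(H)$. Hence
\begin{align*}
\frac\epsilon4\sum_{t<H}\E\|\bQ(t)\|_1\le BH+o(H),
\end{align*}
so $\overline Q\le4B/\epsilon$.
\end{proof}

\subsection{On the complexity of RC-CSMA}

Each node stores $O(N)$ numbers and sorts $O(N)$ values once per frame. The
quantile rule also stores $M$ cut points, but it is needed only when
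$M<N+2$. One additional mini-slot removes the report phase and gives the
$1/\epsilon$ backlog scaling of the usual bound for MWS.

\begin{corollary}\label{extra}
With $K=\lceil\log_2(N+2)\rceil+1$, there is a distributed algorithm that,
for every joint channel law, has $\overline Q=O(n(A_{\max}+1)/\epsilon)$
whenever $\bl+\epsilon\one\in\Lambda$ with $\epsilon>0$.
\end{corollary}

\begin{proof}
All nodes keep a common vector $\mathbf V$, initially $\mathbf0$. Put
$c=n(A_{\max}+1)$. In slot $t$, node $i=t\bmod n$ signals in the first
mini-slot if $Q_i>V_i$. All nodes replace $V_i$ by $V_i+c$ if it signals, and
by $(V_i-c)^+$ otherwise. They then apply the ranking rule with weights
$\mathbf V$ in the other mini-slots.

A queue changes by at most $c$ in $n$ slots, and an update turns an error of
at most $2c$ into one of at most $c$. Thus
$\|\mathbf V-\bQ\|_\infty\le2c$ at all times. The chosen action maximizes
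$\mathbf V\cdot\bd$, and every action has $\|\bd\|_1\le2$. Its expected gain
for the weights $\bQ$ is therefore at least $h(\bQ)-8c$. The derivation of
(\ref{drift}) with $F=T=1$ gives
$\Delta\le A_{\max}+3+8c-\epsilon\|\bQ\|_1$. Summing over slots proves the
claim.
\end{proof}

\section{Achievable Rate Region with $K$ Mini-Slots}
\label{sec:region}

We now bound the performance of all $K$-algorithms. A \emph{protocol} is a
deterministic rule for one slot. Given a node's own channel state and the
transcript so far, it specifies whether the node signals. At the end it
specifies whether the node transmits, and which action it attempts (possibly
$\mathbf0$). Let $g_K(\bw)$ be the supremum of the expected gain over
protocols.

\begin{lemma}\label{reduce}
Suppose that all $\rho_i>0$. If a $K$-algorithm attains the fraction
$\gamma>0$, then $\gamma\,\bw\cdot\bl\le g_K(\bw)$ for all $\bw\ge\mathbf0$
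and $\bl\in\Lambda$.
\end{lemma}

\begin{proof}
Condition on the past and on all random seeds. The vector $\bs(t)$ keeps its
law, and the algorithm acts as a protocol, with a dummy packet counted as the
action $\mathbf0$. For arrival rates $\bl'$, it follows that
$\E[\bw\cdot\bQ(t)]\ge t(\bw\cdot\bl'-g_K(\bw))$.

The region $\Lambda$ is convex and contains a positive multiple of $\one$.
For $0<\theta<1$, the rates $\bl'=\theta\gamma\bl$ therefore satisfy
$\bl'+\epsilon\one\in\gamma\Lambda$ for some $\epsilon>0$. Stability under
Bernoulli arrivals with these rates forces $\bw\cdot\bl'\le g_K(\bw)$. Let
$\theta\to1$.
\end{proof}

\begin{lemma}\label{tree}
For independent channels with all $\rho_i=\rho\in(0,1)$, every protocol
delivers a packet with probability at most $a_M/(1-\rho)+M\rho$.
\end{lemma}

The proof is in the Appendix. It allows the sets of signalling nodes to
overlap arbitrarily, and it allows OFF nodes to signal.

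\begin{theorem}\label{converse}
The following statements hold for all $K$-algorithms.
\begin{enumerate}
\item[(a)] Let $N\ge2$. Let the channels be independent, with $0<\rho_i<1$
for all $i$ and $\rho_j\ge1/2$ for some relay $j$. If $2^K<N+2$, no algorithm
is throughput optimal.
\item[(b)] For every $N$ and $\delta>0$, there is a joint channel law for
which no algorithm attains a fraction above $2^K/(N+1)+\delta$.
\item[(c)] For independent channels with all $\rho_i=\rho=(\ln n)/n$, no
algorithm attains a fraction above
\begin{align*}
\frac{n}{n-1}\Big(\frac{a_{2^K}}{1-\rho}+2^K\rho\Big).
\end{align*}
For fixed $K$, this tends to $a_{2^K}$ as $N\to\infty$.
\item[(d)] For independent channels with all $\rho_i=1/n$ and $n\ge2^{K+3}$,
no algorithm attains a fraction above $1-2^{-K-6}$. This holds even if each
mini-slot reveals whether zero, one or several nodes signalled, and a lone
signal carries an arbitrary message.
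\end{enumerate}
\end{theorem}

\begin{proof}
\emph{(a)} Label the relays so that $\rho_N\ge1/2$, and take $w_i=2N+1-i$. In
every state there is a unique action of largest gain. It is a delivery by the
ON node of least index or, if all channels are OFF, a hand-over to relay $N$.
Let $\bl$ be the mean of this action. Relay $N$ is the only ON node at least
as often as all nodes are OFF, so $\lambda_N\ge0$. Hence $\bl\in\Lambda$ and
$\bw\cdot\bl=h(\bw)$.

There are finitely many protocols, and every state has positive probability.
By Lemma \ref{reduce}, throughput optimality requires a protocol that
executes the best action in every state. Fix such a protocol.

For $1\le j\le N$, let $\bx^j$ be the state with ON set $\{j,\ldots,N\}$. Let
$\bx^{N+1}$ be the all-OFF state. If $i<j$, the node that transmits in
$\bx^j$ has the same own channel state in $\bx^i$. If the two transcripts
were equal, it would also transmit in $\bx^i$ and collide with relay $i$.
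These $N+1$ transcripts are therefore distinct, and $2^K\ge N+1$.

It remains to exclude $2^K=N+1$, in which case there are no other
transcripts. The all-ON state cannot have the transcript of $\bx^j$ with
$j\le N$, because relay $j$ would transmit. It thus has the same transcript
$\tau$ as the all-OFF state. In a mini-slot that is idle in $\tau$, no node
signals in either of its two states, given the preceding part of $\tau$.

Consider the state in which only relay $j$ is ON. Its transcript is not
$\tau$, since the OFF source would transmit. By the previous paragraph, it
first departs from $\tau$ in a mini-slot $k(j)$ that is busy in $\tau$ and
idle in this state. Let $\mathcal O$ be the set of nodes that signal there
when OFF. It is nonempty, because the all-OFF state makes the mini-slot busy.
It contains no node other than $j$, because the present state leaves it idle.
So $\mathcal O=\{j\}$, and the mini-slots $k(1),\ldots,k(N)$ are distinct.
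This gives $K\ge N=2^K-1$, which is impossible for $N\ge2$.

\emph{(b)} In this part, call the source node $n$. Fix
$z>\max\{1,1/\delta\}$. For $1\le k\le n$, give the state with ON set
$\{k,\ldots,n\}$ probability $\kappa z^k$, where $\kappa$ normalizes the
total to $1$. Put $w_k=z^{-k}$ and $\lambda_k=\kappa z^k$. Serving node $k$
in the $k$th state shows that $\bl\in\Lambda$, and $\bw\cdot\bl=\kappa n$.

Call the $k$th state good for a protocol if node $k$ delivers in it. As in
(a), good states have distinct transcripts, so at most $2^K$ states are good.
Hand-overs have negative gain. Hence the gain in the $k$th state is $w_k$ if
it is good, and at most $w_k/z$ otherwise. Thus
$g_K(\bw)\le\kappa(2^K+n/z)$, and Lemma \ref{reduce} applies.

\emph{(c)} Take $\bw=\one$, so that the gain counts deliveries. Serving a
uniformly chosen ON node gives a point of $\Lambda$ with
\begin{align}
\|\bl\|_1=1-(1-\rho)^n.\label{sumcap}
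\end{align}
This is at least $1-1/n$. Apply Lemmas \ref{reduce} and \ref{tree}.

\emph{(d)} Lemma \ref{reduce} and its proof remain valid with the richer
feedback. Fix a protocol. We build a binary tree of depth $K$ whose vertices
carry partial transcripts, starting with the empty one. At a vertex, let
$\mathcal O$ be the set of nodes that would signal next if OFF. If
$|\mathcal O|\ge4$, extend the transcript by a collision at both children.
Otherwise, \emph{mark} the nodes of $\mathcal O$ and extend the transcript by
a collision at child $1$. At child $0$, extend it by the outcome that results
when exactly the nodes of $\mathcal O$ signal, all being OFF. At most
$3\cdot2^K\le3n/8$ nodes are marked.

Give each unmarked node a label of $K+1$ bits, as follows. Walk down from the
root, moving to child $1$ if the node would signal when ON and to child $0$
otherwise. The last bit records whether it would transmit, when ON, at the
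leaf reached.

Suppose that exactly two nodes are ON, and that both are unmarked with the
same label. By induction, the actual transcript follows their common walk.
Indeed, if $|\mathcal O|\ge4$, at least two OFF nodes signal. If
$|\mathcal O|\le3$, the nodes of $\mathcal O$ are OFF, and the two ON nodes
either both signal or are both silent. In the data part they again both
transmit or are both silent, so nothing is delivered.

There are $n'\ge5n/8$ unmarked nodes. By convexity, the number of such pairs
is at least
\begin{align*}
\frac{n'}2\Big(\frac{n'}{2^{K+1}}-1\Big)\ge\frac{15n^2}{256\cdot2^K}.
\end{align*}
Each pair is the ON set with probability
$n^{-2}(1-1/n)^{n-2}\ge1/(en^2)$. The delivery probability therefore falls
short of (\ref{sumcap}) by at least $15\cdot2^{-K}/(256e)>2^{-K-6}$. Since
(\ref{sumcap}) is at most $1$, Lemma \ref{reduce} with $\bw=\one$ gives the
claim.
\end{proof}

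\begin{corollary}\label{law}
For $0<\delta<1$, let $K^*$ be the least $K$ for which some $K$-algorithm
attains the fraction $1-\delta$ for all independent channel laws with $N$
relays. With either busy/idle feedback or the feedback of Theorem
\ref{converse}(d),
\begin{align*}
K^*&\ge\min\{\log_2(N+1)-3,\ \log_2(1/\delta)-6\},\\
K^*&\le\min\{\lceil\log_2(N+2)\rceil,\ \lceil\log_2(2/\delta)\rceil\}.
\end{align*}
\end{corollary}

\begin{proof}
The first bound is Theorem \ref{converse}(d). The second follows from Theorem
\ref{main} and (\ref{am}).
\end{proof}

\section{Numerical Results}
\label{sec:num}

The values in this section are computed from the theorems. Table \ref{tab}
gives the best fraction that $K$ mini-slots can guarantee for all $N$ when
the channels are independent.

\begin{table}[h]
\centering
\caption{Optimal guaranteed fraction, rounded down}
\label{tab}
\setlength{\tabcolsep}{3.5pt}
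\begin{tabular}{|c|c|c|c|c|c|c|c|c|c|}
\hline
$K$&0&1&2&3&4&5&6&7&8\\\hline
$a_{2^K}$&.367&.531&.687&.810&.893&.942&.970&.984&.992\\\hline
\end{tabular}
\end{table}

The three-relay network simulated in \cite{aee} has ON probabilities
$(0.4,0.7,0.8,0.7)$. It satisfies the hypothesis of Theorem
\ref{converse}(a), so throughput optimality takes exactly three mini-slots
there.

With $N=1000$, ten mini-slots give throughput optimality, whereas RQ-CSMA
uses $1001+W$. Five mini-slots guarantee more than $94\%$ of the region if
the channels are independent. For some correlated channels, no algorithm with
five mini-slots attains $3.2\%$.

\section{Conclusion}

For relay networks with $N\ge2$ relays and ON-OFF channels that are i.i.d.\
over slots, $\lceil\log_2(N+2)\rceil$ busy/idle mini-slots are sufficient for
throughput optimality, and necessary in the worst case. With fewer
mini-slots, the outcome depends on correlation between the channels.
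Independent channels allow the optimal guarantee $a_{2^K}$ at every network
size. For arbitrary joint laws the guarantee is only about $2^K/N$.

We have assumed error-free sensing among all nodes. Hidden nodes and channels
with memory remain open. So do the exact guarantee under collision detection,
and whether the backlog bound of Corollary \ref{extra} can be reached without
the additional mini-slot.

\section*{Appendix: Proof of Lemma \ref{tree}}

Put $q=1-\rho$. View the protocol as a binary tree whose $M-1$ internal
vertices are the partial transcripts. Call a vertex \emph{forced} if some
node signals there when OFF, and choose one such node for each forced vertex.
With probability at least $1-M\rho$, all chosen nodes are OFF. On that event,
the run is unchanged if every forced vertex is declared busy.

It therefore suffices to show that, in this modified tree, exactly one ON
node transmits with probability at most $a_M/q$. Each unforced vertex $v$ has
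a set $\mathcal P_v$ of nodes, and it is busy exactly when $\mathcal P_v$
contains an ON node.

Number the leaves $1,\ldots,M$ lexicographically, with idle before busy. Let
$Y$ be the leaf reached, and put $\Phi_\ell=\Pr(Y\le\ell)$. Let $p_\ell$ be
the probability that $Y=\ell$ and exactly one ON node transmits. We show by
induction that
\begin{align}
q\sum_{j\le\ell}p_j\le a_\ell\Phi_\ell.\label{ind}
\end{align}
This is trivial for $\ell=0$. The step is also trivial if $p_\ell=0$, so
assume that $p_\ell>0$.

Let $\mathcal Z$ be the union of the sets $\mathcal P_v$ over the idle steps
of the path to $\ell$. All nodes of $\mathcal Z$ are OFF when $Y=\ell$. Let
$\mathcal B$ consist of the nodes outside $\mathcal Z$ that transmit at leaf
$\ell$ when ON. Put $k=|\mathcal B|\ge1$ and $x=-k\ln q$, and define
\begin{align*}
\theta=\Pr(Y=\ell\mid\text{exactly one node of $\mathcal B$ is ON}).
\end{align*}
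Since $\rho\le-\ln q$,
\begin{align}
qp_\ell=\theta k\rho q^k\le\theta xe^{-x}.\label{A1}
\end{align}

If all nodes of $\mathcal Z$ are OFF, the run can leave the path to $\ell$
only by an idle step in place of a busy one. In that case $Y\le\ell$. As
$\mathcal B$ and $\mathcal Z$ are disjoint, independence gives
\begin{align}
\theta\le\Pr(\text{all nodes of $\mathcal Z$ are OFF})\le\Phi_\ell.
\label{A2}
\end{align}

Switching a node of $\mathcal B$ from OFF to ON preserves the event
$Y=\ell$. Given that exactly $j\ge1$ nodes of $\mathcal B$ are ON, they form
a uniform $j$-subset, and a uniform element of this subset is uniform in
$\mathcal B$. The conditional probability of $Y=\ell$ is therefore at least
$\theta$ for each $j\ge1$. Hence
\begin{align}
\Phi_\ell-\Phi_{\ell-1}\ge\theta(1-q^k)=\theta(1-e^{-x}).\label{A3}
\end{align}

The induction hypothesis, (\ref{A1}) and (\ref{A3}) give
\begin{align*}
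q\sum_{j\le\ell}p_j
&\le a_{\ell-1}\big(\Phi_\ell-\theta(1-e^{-x})\big)+\theta xe^{-x}\\
&=a_{\ell-1}(\Phi_\ell-\theta)+\theta(a_{\ell-1}+x)e^{-x}.
\end{align*}
The inequality $y\le e^{y-1}$ shows that
$(a_{\ell-1}+x)e^{-x}\le a_\ell$. Also $a_{\ell-1}\le a_\ell$, and
$\Phi_\ell-\theta\ge0$ by (\ref{A2}). The right side is thus at most
$a_\ell\Phi_\ell$, which proves (\ref{ind}). Taking $\ell=M$ proves the
lemma. \hfill$\square$

\end{document}
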